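\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\|#1\|}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Causal Structural Learning from Binary Time Series:\\ The Optimal Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
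\maketitle

\begin{abstract}
To learn a causal graph from event data, one must know how large an edge has to be before it can be told from noise. For mutually exciting binary time series, Wei and Xie bounded the error of a convex variational inequality (VI) estimator by a multiple of $\lambda_1^{-1}\sqrt{d\log(2d/\varepsilon)/T}$. Here $d$ is the dimension, $T$ the time horizon, $1-\varepsilon$ the confidence level and $\lambda_1$ the smallest eigenvalue of the observed Gram matrix. We find the optimal form of this guarantee. The same estimator has error of order at most $\sqrt{(\Psi+\log(1/\varepsilon))/(\lambda_1T)}$, where $\Psi=d\log\min\{1/\lambda_1,eT/d^2\}$ for $d\le\sqrt T$ and $\Psi=\sqrt{T\log(ed^2/T)}$ for $d>\sqrt T$. We prove a matching lower bound for all estimators, logarithms included, throughout the range $\log T\lesssim d\lesssim T$. It holds for one lag and acyclic graphs, and even for deciding whether one specified edge is present.
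\end{abstract}

\section{Introduction}\label{sec:intro}

A causal graph estimated from event data should come with a statement of which edges can be trusted. For time series this is delicate, because the regressors are past values of the responses. \citet{wei2023}, building on \citet{juditsky2019} and \citet{juditsky2020}, describe mutually exciting binary series by a generalized linear model (GLM) and estimate it through a monotone variational inequality (VI). Their main theorem states that, with probability at least $1-\varepsilon$, the estimated parameter of node $i$ satisfies
\begin{equation}\label{eq:old}
\norm{\hat\theta_i-\theta_i^\star}_2\le\frac{1}{m_g\lambda_1}\sqrt{\frac{d\log(2d/\varepsilon)}{T}} .
\end{equation}
Here $m_g$ is the least slope of the link function and $\lambda_1$ is the smallest eigenvalue of the Gram matrix. The bound requires no stationarity, mixing or independence, and it can be evaluated from the data.

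However, the best guarantee of this kind has not been identified. General results on adaptive regression improve \eqref{eq:old}, but they do not settle the question. The available lower bounds use Gaussian noise and freely chosen real covariates. In the present model the covariates are binary and must themselves obey the GLM, and the coefficients are nonnegative and bounded. These restrictions turn out to change the rate.

In this work, we determine the optimal guarantee up to a constant factor. Define
\begin{equation}\label{eq:Psi}
\Phi=\begin{cases} d\log(eT/d^2), & d\le\sqrt T,\\[2pt] \sqrt{T\log(ed^2/T)}, & d>\sqrt T,\end{cases}
\qquad
\Psi(\lambda)=\min\{d\log(1/\lambda),\,\Phi\},
\end{equation}
and
\begin{equation}\label{eq:R}
R(\lambda,\varepsilon)=\min\Bigg\{2,\ \sqrt{\frac{4\Psi(\lambda)+\log(1/\varepsilon)}{\lambda T}}\Bigg\},
\end{equation}
with $\Psi(0)=\Phi$ and $R(0,\varepsilon)=2$. Theorem~\ref{thm:upper} shows that the VI estimator has error at most $R(\lambda_1,\varepsilon)/m_g$. This is smaller than \eqref{eq:old} for all values of the parameters, and beyond $d=\sqrt T$ its explicit dependence on $d$ is only logarithmic. Theorem~\ref{thm:lower}, our main contribution, shows that no estimator does better. The same quantity is the threshold for detecting a single edge, even when the Gram matrix has just one small eigenvalue. Consequently, thresholding the VI estimator recovers the strong edges of a directed acyclic graph (DAG) at the optimal resolution.

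\paragraph{\it Literature.}
VI estimation was developed further by \citet{juditsky2023}, who give online bounds for dependent data. \citet{zhu2025} treat independent data under a weaker monotonicity condition and obtain a bound of the form \eqref{eq:old}. Another line of work studies penalized estimators for sparse Bernoulli autoregressions \citep{hall2016,pandit2019}; we assume no sparsity.

Our upper bound uses known tools. The term $d\log(1/\lambda_1)$ comes from the method of mixtures for self-normalized martingales \citep{delapena2004,abbasi2011}; see \citet{filippi2010} for self-normalized bounds in GLMs. We obtain the term $\Phi$ by randomized rounding, in the spirit of Maurey's argument. The function $\Phi$, with its transition at $d=\sqrt T$, has the shape of the regret bounds of \citet{gerchinovitz2014} for online linear regression on $\ell_1$-balls, and \citet{abbasi2012} showed how regret bounds yield confidence sets in linear models. None of these results says whether the resulting estimation error is necessary.

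The closest lower bounds concern adaptive linear regression. \citet{lai1982} showed that feedback can cost least squares a logarithmic factor. \citet{khamaru2021} proved that every estimator of one coordinate can have normalized risk of order $d\log T$. Their result assumes Gaussian noise, an unrestricted parameter and $T\gtrsim d^3$; see also \citet[Proposition~2.2]{lin2023}. \citet{lattimore2023} proved a related result in continuous time, and \citet{chen2026} give lower bounds on the self-normalized martingale itself. From Lai and Wei, Khamaru et al.\ and Lattimore we borrow the idea of a covariate that follows a running estimate of the other coefficients. We add two ingredients. The first is a way to realize such a covariate by binary nodes that obey the GLM and create only one weak direction in the Gram matrix. The second is a coding argument that gives the exact rate at each prescribed eigenvalue level, down to $T\asymp d$.

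\section{Background}\label{sec:background}

\subsection{Problem set-up}

We observe $d_1$ binary series $y_t^{(i)}$, $t=1,\dots,T$, after a fixed initial history of length $\tau\ge1$. Let $\cH_t$ be the history up to time $t$. Put $d=1+\tau d_1$, and let $w_t\in\{1\}\times\{0,1\}^{d-1}$ consist of a leading one followed by all $y^{(j)}_{t-k}$ with $1\le j\le d_1$ and $1\le k\le\tau$. The model is
\begin{equation}\label{eq:model}
\PP\big(y_t^{(i)}=1\mid\cH_{t-1}\big)
=g\Big(\nu_i+\sum_{j=1}^{d_1}\sum_{k=1}^{\tau}\alpha_{ijk}y^{(j)}_{t-k}\Big)
=g(w_t^\top\theta_i^\star),\qquad i=1,\dots,d_1 .
\end{equation}
The vector $\theta_i^\star$ lists the background intensity $\nu_i$ and the weights $\alpha_{ijk}$. It belongs to a known convex compact set $\Theta\subset\RR_+^d$. The graph has an edge from $j$ to $i$ at lag $k$ when $\alpha_{ijk}>0$.

As in \citet{wei2023}, the model prescribes the conditional probability of each event separately. It places no restriction on the dependence among events in the same time step. The bound \eqref{eq:old} holds in this generality, and all our statements refer to the same class of laws.

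\subsection{Node-wise estimation with Variational Inequality}

The empirical vector field of node $i$ and the Gram matrix are
\[
F_T^{(i)}(\theta)=\frac1T\sum_{t=1}^Tw_t\big(g(w_t^\top\theta)-y_t^{(i)}\big),
\qquad
W=\frac1T\sum_{t=1}^Tw_tw_t^\top .
\]
The VI estimator $\hat\theta_i\in\Theta$ is a weak solution of the VI defined by $F_T^{(i)}$ on $\Theta$. For a continuous monotone field, weak and strong solutions coincide, so that
\begin{equation}\label{eq:VI}
\langle F_T^{(i)}(\hat\theta_i),\theta-\hat\theta_i\rangle\ge0\qquad\text{for all }\theta\in\Theta .
\end{equation}
We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $W$, and $\norm{v}_W^2=v^\top Wv$. The vector $v=(1,-2,0,\dots,0)^\top$ has $(w_t^\top v)^2=1$ for all $t$. Hence $\lambda_1\le1/5$ for every data set.

\section{Proposed Construction}\label{sec:construction}

We now build the networks used in the lower bound. In one family of networks, node 1 is excited by a group of probe nodes, with weights drawn from a codebook. In a competing network it is excited by a small group of register nodes. The registers always display, in binary, the effect that a Bayesian observer would currently attribute to the probes. The two explanations therefore produce almost the same data. Meanwhile, the observer's early prediction errors keep the Gram matrix away from singularity.

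Throughout this section $\tau=1$ and $g$ is increasing. We fix $\nu_0\ge0$ and $a\in(0,1]$ with $g(\nu_0)=1/2$ and $g(\nu_0+a)\le3/4$, and a target eigenvalue level $\lambda\in(0,1)$.

\subsection{Competing acyclic graphs}

Let $b=\lceil\log_2(d/\lambda)\rceil$, $M=2^b$ and $d_0=d-3b-5$, and suppose $d_0\ge2$. We divide the $d-1$ nodes into node 1, whose value is denoted by $Y$, and three further groups:
\begin{itemize}
\item $d_0$ \emph{probe} nodes, with values $x\in\{0,1\}^{d_0}$;
\item three \emph{registers} of $b$ nodes each, read as integers $U_1,U_2,U_3\in\{0,\dots,M-1\}$;
\item three \emph{carry} nodes.
\end{itemize}
Let $z$ collect the values of all nodes other than node 1. Thus $w_{t+1}=(1,Y_t,z_t)$.

Fix an amplitude $0<r\le a/6$ and put $h=r/M$. A finite set $\cC\subset\RR_+^{d_0}$ is an \emph{admissible codebook} if its elements have a common coordinate sum, this sum is at most $a/2$, and the Euclidean diameter $\rho$ of $\cC$ is at most $r/4$. Fix such a codebook and an element $\beta_0\in\cC$. For $\mu$ in the convex hull of $\cC$, define parameters of node 1 as follows:
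\[
\begin{array}{c|ccccc}
 & \text{intercept} & \text{node 1} & \text{probes} & \text{register bit of value }2^l & \text{each carry node}\\ \hline
\theta^\mu & \nu_0 & 0 & \mu & 0 & r\\
\theta^\circ & \nu_0 & 0 & \beta_0 & 2^lh & 0
\end{array}
\]
Every other node has parameter $(\nu_0,0,\dots,0)$. All edges run from another node into node 1, so the graphs are acyclic. Each parameter has $\ell_1$ norm at most $\nu_0+a$, and all conditional probabilities lie in $[1/2,3/4]$. The \emph{distinguished edge} runs from the top bit of the first register to node 1. Its weight is $0$ under $\theta^\mu$ and $r/2$ under $\theta^\circ$.

\subsection{Data-adaptive coupling}

For $\mu$ in the convex hull of $\cC$, let $\cK_\mu$ be the following distribution of $z$.
\begin{enumerate}
\item Draw $x$ uniformly. If $|x^\top(\mu-\beta_0)|>r/2$, call the draw \emph{idle}, set the whole vector $z$ to zero, and go to step 3.
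\item Otherwise call the draw \emph{active}. Let $k$ be a nearest integer to $x^\top(\mu-\beta_0)/h$, so that $|k|\le M/2$. Draw $U_1,U_2$ independently and uniformly. Define $U_3\in\{0,\dots,M-1\}$ and the integer $\kappa$ by
\[
U_1+U_2+U_3=k+\kappa M .
\]
Then $\kappa\in\{0,1,2,3\}$. Set a uniformly chosen set of $\kappa$ carry nodes to one, and the remaining carry nodes to zero.
\item With probability $1/2$, independently, replace $z$ by $\one-z$.
\end{enumerate}
By step 3, each coordinate of $z$ equals one with probability $1/2$. Moreover, $w=(1,Y,z)$ always satisfies
\begin{equation}\label{eq:mimic}
|w^\top(\theta^\circ-\theta^\mu)|\le4h .
\end{equation}
Indeed, before step 3 this inner product is zero for an idle draw. For an active draw it is $hk-x^\top(\mu-\beta_0)\in[-h/2,h/2]$. The vector $\theta^\circ-\theta^\mu$ is supported on the coordinates of $z$, and its entries sum to $3h(M-1)-3r=-3h$. So step 3 can only change a value $e$ into $-3h-e$. For an idle draw, \eqref{eq:mimic} holds for every $\mu$ in the convex hull.

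\subsection{Joint law of the time series}

Let $n=\lfloor(T-1)/3\rfloor$ and start all nodes at zero. At time $t$, first draw $Y_t$ according to \eqref{eq:model}. If $t\le2n$, then draw $z_t$ from $\cK_{\mu_t}$, where $\mu_t$ is a prescribed function of $(\cH_{t-1},Y_t)$. If $t>2n$, make an idle draw, so that $z_t$ is $0$ or $\one$ with equal probability. We call $(\mu_t)$ the \emph{rule}.

For a given rule, $\PP_\beta$ and $\PP_\circ$ denote the laws in which node 1 has parameter $\theta^\beta$, $\beta\in\cC$, and $\theta^\circ$, respectively. Each coordinate of $z_t$ has conditional mean $1/2=g(\nu_0)$ given $\cH_{t-1}$. Hence these laws satisfy \eqref{eq:model} at every node.

Our main choice is the \emph{posterior rule}. Put $p_t(\mu)=g(w_t^\top\theta^\mu)$ and
\[
\cL_t(\beta)=\prod_{s=1}^tp_s(\beta)^{Y_s}\big(1-p_s(\beta)\big)^{1-Y_s},
\qquad
\pi_t(\beta)=\frac{\cL_t(\beta)}{\sum_{\beta'\in\cC}\cL_t(\beta')} .
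\]
Let $\hat\beta$ maximize $\pi_{n+1}$, with ties broken in a fixed order, and set
\begin{equation}\label{eq:rule}
\mu_t=\sum_{\beta\in\cC}\pi_t(\beta)\,\beta\quad(t\le n),\qquad\mu_t=\hat\beta\quad(t>n).
\end{equation}
This rule depends on the observations only. It is the same under every hypothesis and may be disclosed to the statistician.

\section{Theoretical Analysis}\label{sec:theory}

We begin with the recovery guarantee. Since $g$ takes values in $[0,1]$, a lower bound on its slope can hold only on a bounded interval. The following assumption makes that interval explicit. It requires neither differentiability nor an upper bound on the slope.

\begin{assumption}\label{ass:upper}
There is an interval $\mathcal I$ that contains $w^\top\theta$ for all $w\in\{1\}\times\{0,1\}^{d-1}$ and $\theta\in\Theta$. The link $g:\mathcal I\to[0,1]$ is continuous, and $g(x)-g(x')\ge m_g(x-x')$ for all $x\ge x'$ in $\mathcal I$, where $m_g>0$.
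\end{assumption}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:upper} hold, and let $d_1,\tau,T\ge1$ be arbitrary. For each node $i$ and each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:upper}
\norm{\hat\theta_i-\theta_i^\star}_W^2\le\frac{4\Psi(\lambda_1)+\log(1/\varepsilon)}{m_g^2T}
\qquad\text{and}\qquad
\norm{\hat\theta_i-\theta_i^\star}_2\le\frac{R(\lambda_1,\varepsilon)}{m_g}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with earlier bounds]
For $0<\lambda_1\le1/5$ and $d\ge2$,
\[
\lambda_1\big(4d\log(1/\lambda_1)+\log(1/\varepsilon)\big)\le\tfrac45d\log5+\log(1/\varepsilon)<d\log(2d/\varepsilon).
\]
Thus \eqref{eq:upper} is always stronger than \eqref{eq:old}. For two examples, fix $\varepsilon$ and $m_g$.

If $\lambda_1\asymp1/d$, which is the population value for independent fair nodes, then \eqref{eq:old} tends to zero when $T\gg d^3\log d$. The self-normalized term alone needs $T\gg d^2\log d$, whereas \eqref{eq:upper} needs $T\gg d^2$. If $\lambda_1\asymp1$ and $d\asymp T$, neither \eqref{eq:old} nor the self-normalized term tends to zero, whereas \eqref{eq:upper} gives $(\log T/T)^{1/4}$.
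\end{remark}

\begin{remark}[Data-dependent feasible regions]\label{rem:data}
In the linear example of \citet{wei2023}, $\Theta$ depends on the data, and $w^\top\theta\in\mathcal I$ is required only for the observed vectors $w_t$. Our proof then gives the first inequality of \eqref{eq:upper} with $d\log(1/\lambda_1)$ in place of $\Psi(\lambda_1)$. By the preceding display, this still improves \eqref{eq:old} in all cases.
\end{remark}

For the converse we fix a smooth link and a simplex of parameters.

\begin{assumption}\label{ass:lower}
We have $\tau=1$ and $\Theta=\{\theta\in\RR_+^d:\norm{\theta}_1\le B\}$. The link $g:[0,B]\to[0,1]$ is twice continuously differentiable, with $0<m_g\le g'\le M_g$ and $L_g=\max|g''|$. Moreover, $g(\nu_0)=1/2$ for some $\nu_0\in[0,B)$.
\end{assumption}

This implies Assumption~\ref{ass:upper}. It covers the three links of \citet{wei2023}: the identity with $B=1$, the sigmoid with any $B>0$, and $1-e^{-x}$ with any $B>\log2$.

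\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:lower} there are constants $c,C>0$, depending only on the quantities $g,B,m_g,M_g$, with the following property. Suppose that
\begin{equation}\label{eq:range}
0<\lambda\le c,\qquad C\log\min\{T,1/\lambda\}\le d\le T/C,\qquad0<\varepsilon\le1/10 .
\end{equation}
If $g$ is not affine, suppose also that $\varepsilon\le\sqrt T/(10d)$. Then there are a finite family of laws $\mathcal P_0$, a law $\PP_\circ$, and an edge into node 1 such that:
\begin{enumerate}
\item[(i)] all these laws satisfy \eqref{eq:model} with parameters in $\Theta$ and acyclic graphs;
\item[(ii)] the edge has weight zero throughout $\mathcal P_0$, and weight at least $cR(\lambda,\varepsilon)/m_g$ under $\PP_\circ$;
\item[(iii)] with $E=\{\lambda_1\ge\lambda,\ \lambda_2\ge c\}$, every test $\phi\in\{0,1\}$ based on the data satisfies
\[
\max_{\PP\in\mathcal P_0}\PP(\phi=1,\ E)>\varepsilon\qquad\text{or}\qquad\PP_\circ(\phi=0,\ E)>\varepsilon .
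\]
\end{enumerate}
\end{theorem}

Since $\lambda_1\le1/5$ always, and $\lambda_1=0$ when $d>T$, the upper limits on $\lambda$ and $d$ exclude only constant factors. The extra condition for nonlinear links is automatic if $d\le\sqrt T$. Taking $C\ge100$, it also holds whenever $\varepsilon\le d^{-1/2}$. Rescaling the argument of $g$ rescales the parameters and $1/m_g$ by the same factor. In particular, $c$ and $C$ are absolute constants for $g(x)=m_gx$ on $[0,1/m_g]$.

To state the resulting minimax rate, let $p\in[2,\infty]$. Define $\mathfrak R_p(\lambda,\varepsilon)$ as the infimum of all $\varrho$ for which some estimator $\tilde\theta_1$ satisfies
\[
\PP\big(\norm{\tilde\theta_1-\theta_1^\star}_p>\varrho,\ \lambda_1\ge\lambda\big)\le\varepsilon
\]
under every law obeying \eqref{eq:model} with parameters in $\Theta$.

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, for every $p\in[2,\infty]$,
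\[
\frac c2\cdot\frac{R(\lambda,\varepsilon)}{m_g}\ \le\ \mathfrak R_p(\lambda,\varepsilon)\ \le\ \frac{R(\lambda,\varepsilon)}{m_g}.
\]
The VI estimator attains the upper bound without knowledge of $\lambda$ or $\varepsilon$. Both bounds remain true if the graph is known to be acyclic.
\end{corollary}

\begin{remark}[One weak direction is enough]
On $E$ we have $\operatorname{tr}W^{-1}\le1/\lambda+d/c$. Take $\lambda=1/d$ and $T\ge d^3$. The fixed-design formula $\operatorname{tr}(W^{-1})/T$ then suggests a squared error of order $d/T$. Theorem~\ref{thm:lower} forces a squared error of order $d^2\log d/T$ in a single coordinate.
\end{remark}

Finally, we return to structural learning. The cycle elimination penalty of \citet{wei2023} adds to $F_T^{(i)}$ a nonnegative vector that depends on the data but not on $\theta$. They give no guarantee for the penalized estimator. Part (b) below bounds its error by a quantity that involves the penalty on the true edges only.

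\begin{corollary}\label{cor:graph}
Let Assumption~\ref{ass:upper} hold.
\begin{enumerate}
\item[(a)] Keep the edges whose estimated weight exceeds $\varrho=R(\lambda_1,\varepsilon/d_1)/m_g$. With probability at least $1-\varepsilon$, the resulting graph has no false edge and contains every edge of weight greater than $2\varrho$. On this event it is a DAG whenever the true graph is.
\item[(b)] Let $J$ be the support of $\theta_i^\star$. With probability at least $1-\varepsilon$, the following holds for all $\omega\in\RR^d_+$ simultaneously. If $\lambda_1>0$, the solution $\hat\theta_i^{\,\omega}$ of the VI with field $F_T^{(i)}+\omega$ satisfies
\[
\norm{\hat\theta_i^{\,\omega}-\theta_i^\star}_2\le\frac{R(\lambda_1,\varepsilon)}{m_g}+\frac{2\norm{\omega_J}_2}{m_g\lambda_1}.
\]
\end{enumerate}
\end{corollary}

For $d\le T$ we have $\Psi(\lambda_1)\ge\min\{d,\sqrt T\}\ge\log d$. So replacing $\varepsilon$ by $\varepsilon/d_1$ costs only a constant factor, and by Theorem~\ref{thm:lower} the resolution in (a) is optimal in the range of that theorem. All proofs are in Appendix~\ref{app:proofs}.

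\section{Conclusion}

We have identified the best recovery guarantee for the model \eqref{eq:model} in terms of the dimension, the horizon, the smallest Gram eigenvalue and the confidence level. The convex VI estimator attains it. Neither knowledge of acyclicity nor restriction to a single edge improves the worst-case rate.

The lower bound uses the freedom that \eqref{eq:model} leaves in the joint law of simultaneous events, including its dependence on the distant past. Better guarantees may hold under additional assumptions, such as conditionally independent nodes. We also make no optimality claim for each fixed $\tau>1$ separately, or outside the range stated in Theorem~\ref{thm:lower}.

\appendix

\section{Additional Technical Details}\label{app:proofs}

\subsection{The recovery guarantee}

Fix a node $i$ and put
\[
S=-TF_T^{(i)}(\theta_i^\star)=\sum_{t=1}^Tw_t\big(y_t^{(i)}-g(w_t^\top\theta_i^\star)\big).
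\]
We compare this martingale directly with the quadratic form of $W$.

\begin{proposition}\label{prop:deviation}
With probability at least $1-\varepsilon$, both of the following hold:
\begin{align}
2S^\top u-T\norm{u}_W^2&\le\tfrac54d\log(1/\lambda_1)+\log(1/\varepsilon)&&\text{for all }u\in\RR^d,\text{ if }\lambda_1>0,\label{eq:dev1}\\
2S^\top u-T\norm{u}_W^2&\le4\Phi+\log(1/\varepsilon)&&\text{for all }u\text{ with }\norm{u}_1\le2 .\label{eq:dev2}
\end{align}
\end{proposition}

\begin{proof}
Let $Z(v)=S^\top v-\frac T8\norm{v}_W^2$. Hoeffding's lemma, applied conditionally at each time, gives $\EE e^{Z(v)}\le1$ for every fixed $v$.

\emph{Proof of \eqref{eq:dev1}.} For $\zeta>0$, the integral of $e^{Z(v)}$ against the Gaussian law $N(0,\frac4{T\zeta}I_d)$ is
\[
\det(I_d+W/\zeta)^{-1/2}\exp\Big(\frac2TS^\top(W+\zeta I_d)^{-1}S\Big).
\]
Its expectation is at most one. Apply Markov's inequality for each $\zeta\in\{2^{-3},2^{-4},\dots\}$ and take a union bound. With probability at least $1-\varepsilon/2$, the integral is at most $1/(2\zeta\varepsilon)$ for all these $\zeta$.

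As $\lambda_1\le1/5$, one such $\zeta$ lies in $(\lambda_1/2,\lambda_1]$. For this value $W+\zeta I_d\preceq2W$. Since $\operatorname{tr}W\le d$, the determinant is at most $(1+2/\lambda_1)^d\le\lambda_1^{-3d/2}$. Therefore
\[
\sup_u\big(2S^\top u-T\norm{u}_W^2\big)=\frac1TS^\top W^{-1}S\le\Big(\frac{3d}4+1\Big)\log\frac1{\lambda_1}+\log\frac1\varepsilon .
\]
This gives \eqref{eq:dev1}, because $d\ge2$.

\emph{Proof of \eqref{eq:dev2}.} Let $s=d/\sqrt T$, and let $\delta>0$ be a deterministic mesh size, chosen below. The weights $(1+2/s)^{-d}(1+s)^{-\norm{k}_1}$ sum to one over $k\in\mathbb Z^d$. Hence, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:lattice}
Z(\delta k)\le d\log(1+2/s)+\norm{k}_1\log(1+s)+\log(2/\varepsilon)\qquad\text{for all }k\in\mathbb Z^d .
\end{equation}
Fix data in this event and a vector $v$ with $\norm{v}_1\le8$. Round each $v_j/\delta$ independently to an adjacent integer $K_j$, without bias. With expectations taken over the rounding only,
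\[
\EE|K_j|=|v_j|/\delta,\qquad\operatorname{Var}(\delta K_j)\le\min\{\delta^2/4,\ \delta|v_j|\},
\]
and $\EE Z(\delta K)=Z(v)-\frac T8\sum_jW_{jj}\operatorname{Var}(\delta K_j)$. Since $W_{jj}\le1$, averaging \eqref{eq:lattice} yields
\[
Z(v)-\log\frac2\varepsilon\le d\log\Big(1+\frac2s\Big)+\frac8\delta\log(1+s)+\min\Big\{\frac{Td\delta^2}{32},\ T\delta\Big\}.
\]
If $s\le1$, take $\delta=4/\sqrt T$. The right side is at most $d\log(3/s)+2d+d/2\le4\Phi$. If $s>1$, take $\delta=2\sqrt{\log(es^2)/T}$ and use $\log(1+s)\le\frac34\log(es^2)$. The right side is at most $2\sqrt T+3\Phi+2\Phi\le7\Phi$. Finally, $2S^\top u-T\norm{u}_W^2=\frac12Z(4u)$ and $\Phi\ge1$, which proves \eqref{eq:dev2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The interval $\mathcal I$ has length at most $1/m_g$. For $\theta=(\nu,\alpha)\in\Theta$, both $\nu$ and $\nu+\norm{\alpha}_1$ lie in $\mathcal I$. Thus $\theta$ is within $\ell_1$ distance $1/m_g$ of $(\inf\mathcal I,0,\dots,0)$. It follows that $u=m_g(\hat\theta_i-\theta_i^\star)$ satisfies $\norm{u}_1\le2$.

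The slope condition and \eqref{eq:VI} give
\[
m_g\norm{\hat\theta_i-\theta_i^\star}_W^2
\le\langle F_T^{(i)}(\hat\theta_i)-F_T^{(i)}(\theta_i^\star),\hat\theta_i-\theta_i^\star\rangle
\le\frac1TS^\top(\hat\theta_i-\theta_i^\star).
\]
That is, $T\norm{u}_W^2\le S^\top u$. On the event of Proposition~\ref{prop:deviation} we therefore have
\[
T\norm{u}_W^2\le2S^\top u-T\norm{u}_W^2\le4\Psi(\lambda_1)+\log(1/\varepsilon).
\]
This is the first claim. The second follows from $\lambda_1\norm{u}_2^2\le\norm{u}_W^2$ and $\norm{u}_2\le2$. For Remark~\ref{rem:data}, use \eqref{eq:dev1} alone, which needs no bound on $\norm{u}_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
For (a), a union bound over the nodes shows that every weight is estimated within $\varrho$, with probability at least $1-\varepsilon$.

For (b), put $u=m_g(\hat\theta_i^{\,\omega}-\theta_i^\star)$, so again $\norm{u}_1\le2$. The entries of $u$ outside $J$ are nonnegative. The argument above now gives
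\[
T\norm{u}_W^2\le S^\top u-T\omega^\top u\le S^\top u+T\norm{\omega_J}_2\norm{u}_2 .
\]
On the event of Proposition~\ref{prop:deviation}, this implies
\[
\lambda_1\norm{u}_2^2\le\frac{4\Psi(\lambda_1)+\log(1/\varepsilon)}T+2\norm{\omega_J}_2\norm{u}_2 .
\]
Solve this quadratic inequality and use $\norm{u}_2\le2$.
\end{proof}

\subsection{The Gram matrix of the construction}

From now on Assumption~\ref{ass:lower} holds. We use the construction of Section~\ref{sec:construction}, with $a$ chosen so small that also $\nu_0+a\le B$ and $L_ga\le m_g/3$. Let $\cF_t$ be generated by all random draws up to time $t$, including the auxiliary draws inside $\cK_\mu$.

\begin{lemma}\label{lem:coupling}
Let $z$ be drawn from $\cK_\mu$, and let $x$ be its probe part.
\begin{enumerate}
\item[(a)] The draw is active with probability at least $15/16$.
\item[(b)] If $v\in\RR^{d_0}$ has coordinate sum zero, then $\EE(x^\top v)^2\ge\frac18\norm{v}_2^2$ and $\EE(x^\top v)^4\le\frac3{16}\norm{v}_2^4$.
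\item[(c)] If the three carry entries of $v\in\RR^{d-2}$ sum to zero, then
\[
\EE\big[1_{\rm active}\,((2z-\one)^\top v)^2\big]\ge\tfrac12\norm{v}_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Step 3 does not change any of these quantities, so we omit it. Let $x'$ be the vector first drawn in step 1, and put $\sigma=2x'-\one$. Since $\mu-\beta_0$ has sum zero, the draw is idle exactly when $|\sigma^\top(\mu-\beta_0)|>r$. By Chebyshev's inequality this has probability at most $\rho^2/r^2\le1/16$, proving (a).

For every $v\in\RR^{d_0}$ we have $\EE(\sigma^\top v)^4\le3\norm{v}_2^4$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:active}
\EE\big[1_{\rm active}(\sigma^\top v)^2\big]\ge\Big(1-\frac{\sqrt3}4\Big)\norm{v}_2^2\ge\tfrac12\norm{v}_2^2 .
\end{equation}
If $v$ has sum zero, then $x^\top v=\frac12\,1_{\rm active}\,\sigma^\top v$. This proves (b).

For (c), split $v$ into its probe, register and carry parts $v_{\rm p},v_{\rm r},v_{\rm c}$, and condition on an active value of $x'$. The variables $U_1,U_2,U_3$ are uniform and pairwise independent. Hence the $3b$ register signs are centered and orthonormal. Given the registers, the carry contribution is centered, because the carry signs are exchangeable and $v_{\rm c}$ has sum zero. Its conditional second moment is $\frac43\norm{v_{\rm c}}_2^2$ when $\kappa\in\{1,2\}$.

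If $k\ge0$, then $\kappa\le2$, and $\kappa=0$ forces $U_1,U_2\le M/2$. If $k<0$, then $\kappa\ge1$, and $\kappa=3$ forces $U_1,U_2>M/2$. Since $M\ge d\ge8$, in either case $\kappa\notin\{1,2\}$ has probability at most $(1/2+1/M)^2\le1/2$. The conditional second moment of $(2z-\one)^\top v$ is therefore at least
\[
(\sigma^\top v_{\rm p})^2+\norm{v_{\rm r}}_2^2+\tfrac23\norm{v_{\rm c}}_2^2 .
\]
Now apply (a) and \eqref{eq:active}.
\end{proof}

The next lemma shows that the smallest eigenvalue is controlled by the accumulated prediction error
\[
D_\beta=\sum_{t=1}^n\big(x_t^\top(\mu_t-\beta)\big)^2 .
\]

\begin{lemma}\label{lem:gram}
There are absolute constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Suppose $\lambda\le c_1$ and $d\le c_1T$. For every rule and every $\beta\in\cC$, there is an event of $\PP_\beta$-probability at least $0.99$ on which the conditions
\begin{equation}\label{eq:conditions}
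D_\beta\ge C_1\lambda Tr^2,\qquad\mu_t=\beta\quad\text{for }n<t\le2n
\end{equation}
imply the event $G=\{\lambda_1\ge\lambda,\ \lambda_2\ge c_1\}$.
\end{lemma}

\begin{proof}
Here $\lesssim$ hides absolute constants that do not depend on $c_1$ or $C_1$. For small $c_1$ we have $n\ge T/4$. Write vectors in $\RR^d$ as $u=(u_0,u_1,u_z)$, matching $w=(1,Y,z)$. Let $\cU$ be the hyperplane on which the three carry entries sum to zero. Define
\[
\tilde u=(2u_0+u_1+\one^\top u_z,\ u_1,\ u_z),\qquad
\psi_t=1_{\{t\text{ active}\}}\,(1,\ 2Y_t-1,\ 2z_t-\one).
\]
Then $\psi_t^\top\tilde u=2w_{t+1}^\top u$ at active times, and $\tilde u\in\cU$ whenever $u\in\cU$. We use the seminorms
\[
|v|_{\rm I}^2=\frac1T\sum_{\substack{1\le t\le n\\ t\text{ active}}}(w_{t+1}^\top v)^2,
\qquad
|v|_{\rm II}^2=\frac1T\sum_{\substack{n<t\le2n\\ t\text{ active}}}(w_{t+1}^\top v)^2 .
\]
Both seminorms are bounded by $\norm{v}_W$.

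\emph{Step 1: the hyperplane $\cU$.} Fix a unit vector $v\in\cU$ and a time $t\le2n$. The independent flip in step 3 removes the cross term between $v_0+v_1(2Y_t-1)$ and $(2z_t-\one)^\top v_z$. Each value of $Y_t$ has conditional probability at least $1/4$. Lemma~\ref{lem:coupling}, applied given $(\cF_{t-1},Y_t)$, yields
\[
\EE\big[(\psi_t^\top v)^2\mid\cF_{t-1}\big]\ge\tfrac{15}{32}(v_0^2+v_1^2)+\tfrac12\norm{v_z}_2^2\ge\tfrac14 .
\]
Also, $|\psi_t^\top v|$ is at most $\sqrt5$ plus the absolute values of four sums, one for the probes and one for each register. At idle times we use the discarded probe vector and dummy uniform registers in these sums. Given $\cF_{t-1}$, each is a Rademacher sum with coefficient norm at most one. Hence $\psi_t^\top v$ has conditional sub-Gaussian norm bounded by an absolute constant.

It follows that the martingale differences
\[
X_t=(\psi_t^\top v)^2-\EE[(\psi_t^\top v)^2\mid\cF_{t-1}]
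\]
satisfy $\log\EE[e^{sX_t}\mid\cF_{t-1}]\lesssim s^2$ for $|s|$ below an absolute constant \citep[Section~2.7]{vershynin2018}. By Chernoff's bound, on each of the two blocks of $n$ times, $|\sum_tX_t|\le n/16$ except with probability $2e^{-c'n}$, where $c'>0$ is absolute.

The unit sphere of $\cU$ has a $1/4$-net of at most $9^d$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net \citep[Sections~4.2 and~4.4]{vershynin2018}. So, except with probability $4\cdot9^de^{-c'n}$, both blocks satisfy $n/8\le\sum_t(\psi_t^\top v)^2\lesssim n$ for all unit $v\in\cU$. In particular,
\begin{equation}\label{eq:hyperplane}
|u|_{\rm I}\lesssim\norm{\tilde u}_2\lesssim|u|_{\rm II}\qquad\text{for all }u\in\cU .
\end{equation}

\emph{Step 2: the intercept.} For $2n<t\le3n$, we have $w_{t+1}=(1,0,\dots,0)$ with conditional probability at least $1/8$. By Azuma's inequality this happens at least $n/16$ times, except with probability $e^{-n/512}$. Then
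\begin{equation}\label{eq:intercept}
|v_0|\lesssim\norm{v}_W\qquad\text{for all }v\in\RR^d .
\end{equation}
For small $c_1$, \eqref{eq:hyperplane} and \eqref{eq:intercept} hold together with probability at least $0.99$. We work on this event and assume \eqref{eq:conditions}.

\emph{Step 3: the remaining direction.} Let $\delta=(\theta^\circ-\theta^\beta)/r$. Its intercept is zero, its carry entries equal $-1$, and $\norm{\delta}_2^2\le3+1+\frac1{16}\le5$. By \eqref{eq:mimic},
\[
\big|w_{t+1}^\top\delta-x_t^\top(\mu_t-\beta)/r\big|\le4/M\le\lambda .
\]
Idle times contribute nothing to $D_\beta$. Hence \eqref{eq:conditions} gives
\[
|\delta|_{\rm I}\ge\sqrt{C_1\lambda}-\lambda,\qquad|\delta|_{\rm II}\le\lambda .
\]
Any $v\in\RR^d$ can be written as $v=\gamma\delta+u$ with $\gamma\in\RR$ and $u\in\cU$. By \eqref{eq:hyperplane},
\[
|u|_{\rm I}\lesssim\norm{\tilde u}_2\lesssim\norm{v}_W+\lambda|\gamma| .
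\]
Consequently,
\[
|\gamma|\sqrt{C_1\lambda}\le|v|_{\rm I}+|u|_{\rm I}+\lambda|\gamma|\lesssim\norm{v}_W+\lambda|\gamma| .
\]
Since $\lambda\le\sqrt\lambda$, the last term can be absorbed on the left when $C_1$ is large. We obtain $|\gamma|\lesssim\norm{v}_W/\sqrt{C_1\lambda}$, and then $\norm{\tilde u}_2\lesssim\norm{v}_W$. As $u_0=v_0$, \eqref{eq:intercept} gives $\norm{u}_2\le|u_0|+\norm{\tilde u}_2\lesssim\norm{v}_W$. Therefore
\[
\norm{v}_2\lesssim\big((C_1\lambda)^{-1/2}+1\big)\norm{v}_W .
\]
For $C_1$ large and $c_1$ small, this implies $\norm{v}_2\le\lambda^{-1/2}\norm{v}_W$, so $\lambda_1\ge\lambda$. For $v\in\cU$ we have $v=u$, so $\norm{v}_2\lesssim\norm{v}_W$ on a hyperplane. The Courant--Fischer theorem gives $\lambda_2\ge c_1$ for small $c_1$.
\end{proof}

\subsection{Indistinguishability under the posterior rule}

We need two standard facts about the Kullback--Leibler divergence. First, suppose two laws $\PP,\PP'$ of the data use the same rule. Let $p_t,p_t'\in[1/2,3/4]$ be their conditional probabilities of $Y_t=1$ given $\cH_{t-1}$. The chain rule and the bound of $\KL$ by $\chi^2$ give
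\begin{equation}\label{eq:chain}
\KL(\PP\|\PP')\le6\,\EE_{\PP}\sum_{t=1}^T(p_t-p_t')^2 .
\end{equation}
Second, data processing gives $\KL(\PP\|\PP')\ge\PP(A)\log(1/\PP'(A))-\log2$ for every event $A$. Hence
\begin{equation}\label{eq:transfer}
\PP(A)\ge\tfrac12\quad\Longrightarrow\quad\PP'(A)\ge\tfrac14e^{-2\KL(\PP\|\PP')} .
\end{equation}

Let $N=|\cC|$ and $C_0=128/m_g^2$. Let $\QQ$ be the law obtained by drawing $\beta$ uniformly from $\cC$ and then the data from $\PP_\beta$.

\begin{proposition}\label{prop:mixture}
Suppose that $\lambda\le c_1$, $d\le c_1T$, and that $\cC$ is an admissible codebook with
\begin{equation}\label{eq:code}
N\ge400,\qquad
\min_{\beta\ne\beta'}\norm{\beta-\beta'}_2^2\ge\frac{C_0\log N}T,\qquad
\lambda Tr^2\le\frac{\log N}{96C_1M_g^2}.
\end{equation}
Under the posterior rule, $\QQ(G)\ge0.9$. Moreover, every event $A\in\cH_T$ with $\QQ(A)\ge0.8$ satisfies
\begin{equation}\label{eq:mixture}
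\PP_\circ(A)\ge\frac14\exp\Big(-384M_g^2Th^2-\frac{6L_g^2}{m_g^2}\rho^2\log N\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the codeword is decoded.} The Hellinger affinity of two Bernoulli laws with means $p,p'$ is at most $1-(p-p')^2/2$. For $\beta'\ne\beta$ we have $|p_{t+1}(\beta)-p_{t+1}(\beta')|\ge m_g|x_t^\top(\beta-\beta')|$. Condition on $(\cF_{t-1},Y_t)$ and integrate over $(z_t,Y_{t+1})$, successively for $t=n,\dots,1$. The observation $Y_1$ has the same law under all codewords. Lemma~\ref{lem:coupling}(b) and $n\ge T/4$ give
\[
\EE_\beta\sqrt{\frac{\cL_{n+1}(\beta')}{\cL_{n+1}(\beta)}}
\le\exp\Big(-\frac{nm_g^2}{16}\norm{\beta-\beta'}_2^2\Big)\le N^{-2}.
\]
By Markov's inequality, the sum of these square roots over $\beta'\ne\beta$ is below one, except with probability $1/N$. The sum of the ratios is then also below one. Thus
\begin{equation}\label{eq:decode}
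\PP_\beta\big(\pi_{n+1}(\beta)>1/2\big)\ge1-1/N ,
\end{equation}
and $\hat\beta=\beta$ on this event.

\emph{Step 2: the posterior variance.} The conditional law of $z_t$ does not involve $\beta$. So, under $\QQ$, $\pi_t$ is the conditional law of $\beta$ given $\cH_t$. For $1\le t\le n$ put
\[
\bar p_{t+1}=\sum_{\beta'}\pi_t(\beta')p_{t+1}(\beta')=\QQ(Y_{t+1}=1\mid\cH_t),
\qquad
V_t=\sum_{\beta'}\pi_t(\beta')\big(x_t^\top(\beta'-\mu_t)\big)^2 .
\]
Expand $g$ around $w_{t+1}^\top\theta^{\mu_t}$. The linear term averages to zero, and therefore
\begin{equation}\label{eq:taylor}
|\bar p_{t+1}-p_{t+1}(\mu_t)|\le\tfrac12L_gV_t .
\end{equation}
Since $\pi_1$ is uniform, Bayes' formula gives
\begin{equation}\label{eq:bayes}
N\pi_{n+1}(\beta)=\prod_{t=1}^n\Big(\frac{p_{t+1}(\beta)}{\bar p_{t+1}}\Big)^{Y_{t+1}}\Big(\frac{1-p_{t+1}(\beta)}{1-\bar p_{t+1}}\Big)^{1-Y_{t+1}} .
\end{equation}
Let $\Sigma=\sum_{t=1}^n(p_{t+1}(\beta)-\bar p_{t+1})^2$. Taking expected logarithms in \eqref{eq:bayes} and using Pinsker's inequality gives $2\EE_\QQ\Sigma\le\log N$.

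A variance is half the mean squared difference of two independent copies. Hence the $\pi_t$-variance of $p_{t+1}(\cdot)$ is at least $m_g^2V_t$, and $\EE_\QQ\sum_tV_t\le\log N/(2m_g^2)$. Next apply Jensen's inequality, and then Lemma~\ref{lem:coupling}(b) given $(\beta,\cF_{t-1},Y_t)$:
\[
\EE_\QQ V_t^2\le\EE_\QQ\big(x_t^\top(\beta-\mu_t)\big)^4\le\tfrac3{16}\rho^2\,\EE_\QQ\norm{\beta-\mu_t}_2^2\le\tfrac32\rho^2\,\EE_\QQ V_t .
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:V}
\EE_\QQ\sum_{t=1}^nV_t^2\le\frac{\rho^2\log N}{m_g^2}.
\end{equation}

\emph{Step 3: decoding forces prediction errors.} Under $\PP_\beta$, the $t$-th factor in \eqref{eq:bayes} has conditional mean
\[
1+\frac{(p_{t+1}(\beta)-\bar p_{t+1})^2}{\bar p_{t+1}(1-\bar p_{t+1})}\le\exp\big(6(p_{t+1}(\beta)-\bar p_{t+1})^2\big)
\]
given $\cH_t$. So $N\pi_{n+1}(\beta)e^{-6\Sigma}$ has mean at most one, and it is at most $\sqrt N$ except with probability $N^{-1/2}$. Together with the event in \eqref{eq:decode}, this gives
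\[
\Sigma\ge\tfrac16\log(\sqrt N/2)\ge\tfrac1{24}\log N .
\]
On the other hand, \eqref{eq:taylor} implies $\Sigma\le2M_g^2D_\beta+\frac12L_g^2\sum_tV_t^2$. Our choice of $a$ ensures $L_g\rho\le L_ga/24\le m_g/72$. By \eqref{eq:V} and Markov's inequality, $\frac12L_g^2\sum_tV_t^2\le\frac1{48}\log N$ except with $\QQ$-probability $0.01$. On all these events,
\[
D_\beta\ge\frac{\log N}{96M_g^2}\ge C_1\lambda Tr^2\qquad\text{and}\qquad\hat\beta=\beta .
\]
Thus \eqref{eq:conditions} holds. Lemma~\ref{lem:gram} gives $\QQ(G)\ge1-N^{-1}-N^{-1/2}-0.02\ge0.9$.

\emph{Step 4: change of measure.} Let $\QQ'$ be the law of the data that agrees with $\QQ$ through $Y_{n+1}$, and afterwards generates node 1 from $\theta^{\hat\beta}$, keeping the same rule. The two processes can be coupled to agree whenever $\hat\beta=\beta$. By \eqref{eq:decode}, $\QQ'(A)\ge0.8-1/N\ge1/2$.

Compare the conditional probabilities of $Y_{t+1}=1$ under $\QQ'$ and $\PP_\circ$. They are equal for $t=0$. By \eqref{eq:mimic} and \eqref{eq:taylor}, they differ by at most $4M_gh+\frac12L_gV_t$ for $1\le t\le n$, and by at most $4M_gh$ for $t>n$. The variables $V_1,\dots,V_n$ have the same law under $\QQ$ and $\QQ'$. So \eqref{eq:chain} and \eqref{eq:V} give
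\[
\KL(\QQ'\|\PP_\circ)\le192M_g^2Th^2+\frac{3L_g^2}{m_g^2}\rho^2\log N .
\]
Now \eqref{eq:transfer} proves \eqref{eq:mixture}.
\end{proof}

\subsection{The lower bound}

It remains to find an admissible codebook with $\log N$ of order $\Psi(\lambda)$, and to account for the term $\log(1/\varepsilon)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose small constants $\eta_1,\eta_2,\eta_3$ first, then a small $c\le\min\{c_1,1/e\}$, and finally a large $C$. All of them depend only on $g,B,m_g,M_g$. By \eqref{eq:range}, taking $C$ large makes $d$, $T/d$ and $\Psi(\lambda)\ge\min\{d,\sqrt T\}$ as large as needed.

\emph{Reduction.} We may assume $\Psi(\lambda)\le\lambda T$. Indeed, $\Psi(c)\le d\log(1/c)\le cT$ for large $C$. So if $\Psi(\lambda)>\lambda T$, we can increase $\lambda$ to a value at most $c$ at which equality holds. This preserves \eqref{eq:range}, leaves $R(\lambda,\varepsilon)=2$ unchanged, and only shrinks $E$.

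Write $\Psi=\Psi(\lambda)$. We now have $1/\lambda\le T$, so \eqref{eq:range} gives $d\ge C\log(1/\lambda)$. Hence $d_0\ge d/2$ for large $C$. The laws of Section~\ref{sec:construction} satisfy (i). We use the distinguished edge, whose weight under $\PP_\circ$ is $r/2$. Note that $G\subset E$.

\medskip
\emph{Case 1: $\log(1/\varepsilon)\le\Psi$.} Put
\[
\Gamma=\begin{cases}\min\{1/\lambda,\ eT/d^2\},&d\le\sqrt T,\\ ed^2/T,&d>\sqrt T,\end{cases}
\qquad
q=\lceil16\Gamma^{1/4}\rceil,\qquad
\ell=\Big\lfloor\frac{\eta_1\Psi}{\log\Gamma}\Big\rfloor,\qquad
H=\ell\log q .
\]
Then $\Gamma\ge e$, $q\le17\Gamma^{1/4}$ and $\frac14\log\Gamma\le\log q\le4\log\Gamma$. If $d\le\sqrt T$, then $\Psi/\log\Gamma=d$. If $d>\sqrt T$, then $\Psi=\Phi\le d$ and $\Psi/\log\Gamma=\sqrt{T/\log\Gamma}\ge\sqrt{T/\log(eT)}$. In both regimes $\ell\ge1$ for large $C$, and
\begin{equation}\label{eq:H}
\eta_1\Psi/8\le H\le4\eta_1\Psi .
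\end{equation}

A Hamming ball of radius $\ell/2$ in $\{1,\dots,q\}^\ell$ has at most $2^\ell q^{\ell/2}\le q^{3\ell/4}$ points. The greedy Gilbert--Varshamov construction therefore gives $N$ words at pairwise distance greater than $\ell/2$, with $H/4\le\log N\le H$. Let $s^2=C_0\log q/T$. We turn each word into a vector by replacing its symbols with blocks, as described next, and padding with zeros.

If $d\le\sqrt T$, replace the symbol $j$ by $s(j,q-j)\in\RR_+^2$. This uses $2\ell\le2\eta_1d$ coordinates. Since $d^2\Gamma/T\le e$, the common coordinate sum is
\[
\ell sq\le\eta_1\sqrt{C_0}\,q^2d/\sqrt T\le289\sqrt{eC_0}\,\eta_1 .
\]
The diameter satisfies $\rho^2\le2\ell s^2q^2=2C_0q^2H/T$, where $q^2\le289\lambda^{-1/2}$. Also,
\[
\rho^2\log N\le2C_0q^2H^2/T\le2C_0\eta_1^2q^4d^2/T\le2\cdot17^4e\,C_0\eta_1^2 .
\]

If $d>\sqrt T$, replace the symbol $j$ by $s$ times the $j$-th unit vector of $\RR^q$. This uses $\ell q\le17\eta_1\sqrt{T\Gamma}=17\sqrt e\,\eta_1d$ coordinates. The common coordinate sum is $\ell s\le2\sqrt{C_0}\,\eta_1$. Moreover, $\rho^2\le2C_0H/T$, and by \eqref{eq:H},
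\[
\rho^2\log N\le2C_0H^2/T\le32C_0\eta_1^2\log\Gamma .
\]

For small $\eta_1\le1/4$, the vectors therefore fit in $\RR_+^{d_0}$ and have sum at most $a/2$ in both regimes. Each differing symbol contributes at least $2s^2$ to the squared distance. So distinct vectors are at squared distance at least $\ell s^2\ge C_0\log N/T$. In both regimes, with $C_2=2\cdot17^4e\,C_0$,
\begin{equation}\label{eq:rho}
\rho^2\le\frac{C_2H}{T\sqrt\lambda},\qquad
\rho^2\log N\le C_2\eta_1^2\log\big(e\max\{1,d^2/T\}\big).
\end{equation}

Choose the amplitude by
\[
r^2=\frac{\eta_2H}{\lambda T},\qquad\eta_2=\min\Big\{\frac{a^2}{36},\ \frac1{384C_1M_g^2}\Big\}.
\]
Since $H\le\Psi\le\lambda T$, we have $r\le a/6$. By \eqref{eq:rho}, $\rho^2/r^2\le C_2\sqrt\lambda/\eta_2\le1/16$ for small $c$. So the codebook is admissible. The last condition in \eqref{eq:code} follows from $H\le4\log N$, and the first from $\log N\ge\eta_1\Psi/32$ for large $C$. Thus Proposition~\ref{prop:mixture} applies.

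Since $M\ge d/\lambda$,
\[
Th^2\le Tr^2\lambda^2/d^2\le\lambda\Psi/d^2\le1/d .
\]
For large $C$, the first term in the exponent of \eqref{eq:mixture} is at most $1/4$ in absolute value. If $g$ is affine, the second term vanishes, and the right side of \eqref{eq:mixture} exceeds $1/10\ge\varepsilon$. Otherwise, by \eqref{eq:rho} and for small $\eta_1$, the second term is at most $\frac12\log(e\max\{1,d^2/T\})$ in absolute value. The right side of \eqref{eq:mixture} is then at least
\[
\tfrac14e^{-3/4}\min\{1,\sqrt T/d\}>\tfrac1{10}\min\{1,\sqrt T/d\}\ge\varepsilon .
\]

Take $\mathcal P_0=\{\PP_\beta:\beta\in\cC\}$ with the posterior rule. Suppose that $\PP_\beta(\phi=1,E)\le\varepsilon$ for all $\beta$. Then $A=\{\phi=0\}\cap G$ has $\QQ(A)\ge0.8$, and so $\PP_\circ(\phi=0,E)>\varepsilon$. This proves (iii). In the present case $R(\lambda,\varepsilon)^2\le5\Psi/(\lambda T)$. Hence \eqref{eq:H} gives $r^2\ge\eta_1\eta_2R(\lambda,\varepsilon)^2/40$, which proves (ii) for small $c$.

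\medskip
\emph{Case 2: $\log(1/\varepsilon)>\Psi$.} Let $\eta_3\le a^2/36$ and set
\[
r^2=\eta_3\min\Big\{1,\frac{\log(1/\varepsilon)}{\lambda T}\Big\},\qquad\rho^2=32C_1\lambda r^2 .
\]
Let $\beta_0$ and $\beta_1$ be $\rho/\sqrt2$ times the first two unit vectors of $\RR^{d_0}$. They form an admissible codebook for small $c$. Use the rule $\mu_t=\beta_0$ for $t\le n$ and $\mu_t=\beta_1$ for $t>n$, and take $\mathcal P_0=\{\PP_{\beta_1}\}$.

The first $n$ draws are all active. The terms of $D_{\beta_1}$ are independent, and each equals $0$ or $\rho^2/2$ with equal probability. For large $C$, with probability at least $0.99$,
\[
D_{\beta_1}\ge n\rho^2/8\ge C_1\lambda Tr^2 .
\]
Lemma~\ref{lem:gram} gives $\PP_{\beta_1}(G)\ge0.98$. Since $4h\le\lambda r\le\rho$, \eqref{eq:mimic} implies $|w_t^\top(\theta^\circ-\theta^{\beta_1})|\le2\rho$ for all $t$. By \eqref{eq:chain}, for small $\eta_3$,
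\[
\KL(\PP_{\beta_1}\|\PP_\circ)\le24M_g^2T\rho^2\le768C_1M_g^2\eta_3\log(1/\varepsilon)\le\tfrac14\log(1/\varepsilon).
\]
If $\PP_{\beta_1}(\phi=1,E)\le\varepsilon$, then \eqref{eq:transfer} gives $\PP_\circ(\phi=0,E)\ge\sqrt\varepsilon/4$. This exceeds $\varepsilon$, because $\varepsilon<e^{-\Psi}<1/16$. So (iii) holds. Finally, $r^2\ge\eta_3R(\lambda,\varepsilon)^2/5$, which proves (ii) for small $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The function $R(\cdot,\varepsilon)$ is nonincreasing and $\norm{\cdot}_p\le\norm{\cdot}_2$. So Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, put $\varrho_0=cR(\lambda,\varepsilon)/(2m_g)$, and suppose that some estimator achieves a radius $\varrho<\varrho_0$. Let $\phi=1$ when its estimate of the edge in Theorem~\ref{thm:lower} exceeds $\varrho_0$. Under each law in that theorem, an error of $\phi$ implies an $\ell_p$ estimation error greater than $\varrho$. Thus all the probabilities in (iii) are at most $\varepsilon$, a contradiction.
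\end{proof}

\end{document}
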